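\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}[thr]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[thr]{Definition}
\newtheorem{ex}[thr]{Example}
\newtheorem{pr}[thr]{Problem}

\numberwithin{equation}{section}

\def\psd{\operatorname{PSD\, rank}}
\def\sxc{\operatorname{sxc}}
\def\xc{\operatorname{xc}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\ca{\circledast}
\def\tr{\operatorname{tr}}
\def\rk{\operatorname{rank}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}

\begin{document}

\title[The complexity of semidefinite extended formulations]{The complexity of semidefinite \\ extended formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semidefinite extension complexity of a polytope $P$ is the least $k$ such that $P$ is a projection of an affine section of the cone of real $k\times k$ PSD matrices. We prove that computing it is $\exists\mathbb{R}$-complete, even if both the vertices and the facets of $P$ are listed. If $P$ is given by $n$ inequalities, then, for every $\eps>0$, it is NP-hard to tell whether $P$ has a linear formulation of size at most $n^{\eps}$ or no semidefinite formulation of size below $n^{1-\eps}$. So the trivial approximation ratio is essentially optimal for both linear and semidefinite extension complexity.
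\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be a polytope. Its \textit{extension complexity} $\xc(P)$ is the least number of facets of a polytope that projects onto $P$. Its \textit{semidefinite extension complexity} $\sxc(P)$ is the least $k$ such that $P$ is a linear image of an affine section of the cone of real $k\times k$ positive semidefinite (PSD) matrices. These are the sizes of the smallest linear and semidefinite programs that express optimization over $P$. They equal the nonnegative rank and the PSD rank of a slack matrix of $P$, and the PSD rank was introduced for this purpose~\cite{FMPTW,GPT}; see the survey~\cite{PSD}.

Both ranks are hard to compute for general matrices. Vavasis~\cite{Vav} proved the NP-hardness of nonnegative rank, and Shitov~\cite{Shi,ShiU} proved that both ranks are complete for the existential theory of the reals. These results leave open the corresponding question on polytopes, because slack matrices are very special. Once the columns of a slack matrix are chosen, every vertex of the resulting polytope has to appear as a row, whether or not a reduction has any use for it. We study the following problem.

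\begin{pr}\label{prob}
(SEMIDEFINITE EXTENSION.) Given the vertices and the facets of a rational polytope $P$, and an integer $k$. Is $\sxc(P)\leqslant k$?
\end{pr}

We show that this problem is equivalent to the existential theory of the reals, so the theorem of~\cite{Shi} holds already for slack matrices. We then turn to polytopes given in the usual way, by $n$ inequalities alone. The input is then itself a formulation of size $n$, and we show that neither $\xc$ nor $\sxc$ can be approximated within a factor of $n^{1-\eps}$ in polynomial time unless P${}={}$NP. We know of no published hardness result for $\sxc$, and of no published inapproximability result for either function.

The second result needs polytopes of small dimension whose semidefinite extension complexity is almost the number of their facets. For $\xc$, such polytopes were found by Kwan, Sauermann, and Zhao~\cite{KSZ}. For $\sxc$, the first superpolynomial bounds on explicit polytopes are due to Lee, Raghavendra, and Steurer~\cite{LRS}, and exponential bounds have appeared recently~\cite{BI,KL,OAI}. A bound of the form $n^c$ with an unspecified $c>0$ does not suffice for us, so we adapt the method of~\cite{LRS} to lose only a polylogarithmic factor.

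\section{Slack matrices and $\exists\R$}

We write $M(i|j)$ for an entry of a matrix $M$, and a \textit{line} is a row or a column. A \textit{factorization of size $k$} of $M$ consists of real $k\times k$ PSD matrices $A_i,B_j$, called the \textit{factors}, such that $M(i|j)=\tr(A_iB_j)$. The least possible size is $\psd(M)$, and the least size with diagonal factors is the nonnegative rank. Note that $\tr(A_iB_j)=0$ if and only if the ranges of $A_i$ and $B_j$ are orthogonal.

By a \textit{cone} we mean a pointed full-dimensional polyhedral cone $C$. If the points $p_i$ generate $C$ and the functionals $G_j$ generate the dual cone $C^*$, then the matrix with entries $G_j(p_i)$ is a \textit{slack matrix} of $C$. We allow redundant generators, as they affect neither of the two ranks. The transpose is a slack matrix of $C^*$. A slack matrix of a polytope is a slack matrix of the cone over it. Given a rational slack matrix, one finds a corresponding polytope with its vertices and facets in polynomial time, by a rank factorization and linear programming.

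\begin{thr}[\cite{Yan,FMPTW,GPT,GRT}]\label{thrknown}
Let $P$ be a polytope of dimension $d\geqslant1$ defined by $n$ inequalities, and let $S$ be a slack matrix of $P$. Then $\xc(P)$ is the nonnegative rank of $S$, $\sxc(P)$ is the PSD rank of $S$, and
\begin{equation}\label{eqtriv}
d+1\leqslant\sxc(P)\leqslant\xc(P)\leqslant n.
\end{equation}
A polygon has $\sxc(P)=3$ only if it has at most four vertices.
\end{thr}

The existential theory of the reals (ETR) asks if a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. The class $\exists\R$ consists of the problems that reduce to ETR in polynomial time. Deciding whether $\psd(M)\leqslant k$ is such a problem~\cite[Section~2]{Shi}, and hence so is Problem~\ref{prob}. Our main results are as follows.

\begin{thr}\label{thrA}
SEMIDEFINITE EXTENSION is $\exists\R$-complete.
\end{thr}

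\begin{thr}\label{thrB}
Fix $\eps\in(0,1/2)$. Given $n$ rational inequalities defining a full-dimensional polytope $P\subset\R^d$, it is NP-hard to distinguish between the cases
$$\xc(P)\leqslant d^{1+\eps}\leqslant n^{\eps}\qquad\mbox{and}\qquad\sxc(P)\geqslant n^{1-\eps}.$$
The same holds if $P$ is given as the convex hull of $n$ rational points.
\end{thr}

In other words, it is hard to tell even which end of~\eqref{eqtriv} the two complexities are close to. All our reductions are deterministic.

The paper is organized as follows. Section~3 reduces ETR to a sparse matrix completion problem. Section~4 describes an operation on slack matrices that detects factors of rank one, and Section~5 uses it to encode the completion problem in a polytope. Section~6 proves the lower bound needed for Theorem~\ref{thrB}, and Section~7 builds a polytope for which this bound takes effect only if a given graph has a large independent set. Section~8 puts the pieces together.

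\section{A sparse completion problem}

A \textit{pattern} $\Pi$ is a matrix with entries in $\mathbb{Z}\cup\{\ca\}$. A \textit{completion} of $\Pi$ is a real matrix that agrees with $\Pi$ at all integer entries. A \textit{weak completion} is only required to be zero where $\Pi$ is zero, and nonzero where $\Pi$ is a nonzero integer. The \textit{support} of $\Pi$ is the set of positions holding $\ca$ or a nonzero integer. We start from the following result.

\begin{thr}[{\cite[Theorem~3.3]{Shi}}]\label{thrbox}
It is $\exists\R$-hard to decide whether a polynomial $f$ has a real zero, even if $f$ is written as a sum of monomials with coefficients $\pm1$ and all its real zeros lie in the cube $[-1,1]^n$.
\end{thr}

Steps~1--3 below are a shortened form of the von Staudt construction in~\cite[Section~6]{Shi}. We include them because we need a slightly different statement.

\begin{lem}\label{lempattern}
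Given $f$ as in Theorem~\ref{thrbox}, one can compute in polynomial time a pattern $\Pi$ and positive integers $r,L$ with the following properties.
\begin{enumerate}
\item Every line of $\Pi$ meets the support in one, two, or three positions.
\item If $f$ has a real zero, then $\Pi$ has a completion of rank at most $r$ with entries in $[-L,L]$.
\item If $\Pi$ has a weak completion of rank at most $r$, then $f$ has a real zero.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step 1.} Introducing variables for $-1$ and for the partial products and partial sums of $f$, we replace $f=0$ by a system of equations of the forms $1+x=0$, $y+z-x=0$, $x-yz=0$. Its solutions are bounded in absolute value by the length $\ell$ of $f$. A \textit{label} is a triple whose entries are $0$, $\pm1$, or variables with signs, and at least one of whose entries is $\pm1$. We index the rows and the columns of $\Pi$ by labels. We put $\Pi(u|v)=u\cdot v$ if this polynomial is constant, $\Pi(u|v)=0$ if it is the left-hand side of one of our equations, and $\Pi(u|v)=\ca$ otherwise. Substituting a solution into $u\cdot v$, we get~(2) with $r=3$ and $L=3\ell^2$.

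\textit{Step 2.} Let $(p_u\cdot l_v)$ be a weak completion, where $p_u,l_v\in\R^3$. Every label has product $\pm1$ with one of the unit vectors $e_1,e_2,e_3$, so all $p_u,l_v$ are nonzero. The submatrix indexed by the unit vectors is diagonal and nonsingular. After a change of basis, $p_{e_i}$ and $l_{e_i}$ are multiples of $e_i$. The coordinates of $p_{(1,1,1)}$ are then nonzero, and a diagonal change of basis makes them equal to $1$. For each variable $x$, the vector $l_{(1,0,x)}$ is a multiple of $(1,0,\xi_x)$ for a unique real $\xi_x$.

Call a row $u$ \textit{good} if $p_u$ is a multiple of the value $u(\xi)$, and define good columns likewise. If a row label is identically orthogonal to two good columns whose values at $\xi$ are independent, then this row is good. The same holds with rows and columns interchanged.

\textit{Step 3.} By this rule, the columns $e_i-e_j$ are good. Let $\{a,b\}=\{1,x\}$, and let the column $(a,0,b)$ be good. Together with $(0,1,-1)$, it shows that the row $(-b,a,a)$ is good. Together with $(0,0,1)$, this row shows that the column $(a,b,0)$ is good. By symmetry, the zero can be exchanged with either of the other entries, so all permutations of $(1,x,0)$ are good columns. Hence all permutations of $(-x,1,0)$ are good rows, and then all $(1,y,z)$ are good columns. The row $(-x,1,1)$ is good as well. The products
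$$(1,1,1)\cdot(1,x,0),\qquad(-x,1,1)\cdot(1,y,z),\qquad(0,-z,1)\cdot(1,y,x)$$
are the three types of left-hand sides, so $\xi$ solves the system. This proves~(3).

\textit{Step 4.} Suppose that a row meets the support in $s>3$ positions. We distribute these entries between two rows, two in one and $s-2$ in the other, and fill the other places with zeros. Then we add a column that has $1$ and $-1$ in these two rows and zeros elsewhere, and we increase $r$ by one. If $\lambda,\mu\neq0$, then a matrix with rows $(\rho_1,\lambda)$, $(\rho_2,\mu)$ and no other nonzero entry in the last column has rank one more than the matrix with the single row $\rho_1/\lambda-\rho_2/\mu$ in their place. So (2) and (3) are preserved. We repeat this until all rows satisfy~(1), and then treat the columns in the same way.
\end{proof}

\section{Auxiliary results on PSD rank}

The following operation is a matrix form of the classical wedge construction for polytopes.

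\begin{defn}\label{defsplit}
Let $j$ be a nonzero column of a nonnegative matrix $M$. To \textit{split} $j$, we replace it by two columns $j^+,j^-$, and we replace every row $i$ by two rows $i^+,i^-$. The entries $(i^+|j^+)$ and $(i^-|j^-)$ are $M(i|j)$, the entries $(i^+|j^-)$ and $(i^-|j^+)$ are zero, and in the other columns both new rows repeat the old one. If $M(i|j)=0$, then $i^+$ and $i^-$ coincide and we keep them as a single row. The lines obtained from a given line are its \textit{descendants}. Rows are split symmetrically.
\end{defn}

\begin{lem}\label{lemslack}
Splitting a line of a slack matrix gives a slack matrix.
\end{lem}

\begin{proof}
By duality, it is enough to consider a column $G_j$ of a slack matrix of $C$. The cone $\{(x,s):x\in C,\ 0\leqslant s\leqslant G_j(x)\}$ is generated by the points $(p_i,G_j(p_i))$ and $(p_i,0)$. It is defined by the nonnegativity of $s$, of $G_j(x)-s$, and of the other old functionals.
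\end{proof}

The \textit{compression} of a factor $X$ to a subspace $V$ is $Q^\top XQ$, where the columns of $Q$ form an orthonormal basis of $V$. Compression does not increase ranks, and it preserves $\tr(AB)$ if the range of $A$ lies in $V$.

\begin{lem}\label{lemsplit}
Let $M'$ be obtained from $M$ by splitting a column $j$.
\begin{enumerate}
\item If $M$ has a factorization of size $k$ with $\rk B_j=1$, then $M'$ has one of size $k+1$ in which all descendants of a line have factors of the same rank as that line.
\item A factorization of $M'$ of size $k$ yields a factorization of $M$ which either has size at most $k-2$, or has size at most $k-1$ and $\rk B_j=1$. The factor of every line of $M$ is a compression of the factor of one of its descendants.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $B_j=gg^\top$, and define $T_\pm:\R^k\to\R^{k+1}$ by $T_+x=(x,g\cdot x)$ and $T_-x=(x,0)$. We assign $T_\pm A_iT_\pm^\top$ to the row $i^\pm$; these two matrices coincide if $M(i|j)=0$. The columns $j^+$ and $j^-$ get the matrices $hh^\top$ with $h=(0,\ldots,0,1)$ and $h=(g,-1)$, respectively. The remaining column factors are padded with zeros.

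(2) The factors of $j^+$ and $j^-$ are nonzero. If the factor of $j^+$ has rank at least two, we compress to its kernel, which contains the ranges of the factors of all rows $i^-$. These rows, without the column $j^+$, form a copy of $M$. Otherwise we compress to the kernel of the factor of $j^-$ and use the rows $i^+$.
\end{proof}

As in~\cite{Shi}, we will spend a fixed amount of PSD rank on each entry of a pattern. Our gadgets act on the square roots of the entries.

\begin{defn}\label{defgadget}
A \textit{gadget} is a triple $(S,p,G)$, where $S$ is a slack matrix of a cone $C$, $p\in C$, and $G\in C^*$. Put $k=\psd(S)$. A \textit{realization} consists of a factorization $(A_v),(B_F)$ of $S$ of size $k$ and vectors $a,g\in\R^k$ such that
$$a^\top B_Fa=F(p),\qquad g^\top A_vg=G(v)$$
for all rows $v$ and columns $F$ of $S$. The numbers $\pm\sqrt{G(p)}-a\cdot g$, over all realizations, are the \textit{values} of the gadget.
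\end{defn}

\begin{ex}\label{exrigid}
Let $c\neq0$, $S=I_2$, $p=(9c^2/4,\,4c^2)$, and $G(x)=x_1+x_2$. Then $k=2$, the number $c$ is a value, and $0$ is not a value.
\end{ex}

\begin{proof}
In a factorization of $I_2$ of size two, every factor is nonzero and orthogonal to a nonzero factor. So $A_s=\alpha_s\alpha_s^\top$ and $B_s=\beta_s\beta_s^\top$, where $(\alpha_s)$ and $(\beta_s)$ are dual bases. We get $a\cdot g=\sum_s(a\cdot\beta_s)(\alpha_s\cdot g)=\pm3c/2\pm2c$, and all signs are possible. It remains to note that $\sqrt{G(p)}=5|c|/2$.
\end{proof}

\begin{ex}\label{exfree}
Let $S$ be the $5\times5$ slack matrix of the pentagon
$$0\leqslant x\leqslant1,\qquad0\leqslant y\leqslant1,\qquad h:=3-2x-2y\geqslant0.$$
Let $G$ equal $1$ on the pentagon, and let $p$ be $L^2$ times the point of the cone that represents the vertex $(1,0)$. Then $k=4$, and every number in $[-L,L]$ is a value.
\end{ex}

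\begin{proof}
We have $k\geqslant4$ by Theorem~\ref{thrknown}. Fix $\gamma\in[-1,1]$. For a vertex $v=(x,y)$, take random variables $X,Y\in\{0,1\}$ and $W\in\{-1,1\}$ with means $x$, $y$, and $-\gamma\sqrt{h}/2$; this is possible since $h\leqslant3$. Put $\zeta=(1,X,Y,\sqrt{h}\,W)$ and $A_v=\E\,\zeta\zeta^\top$. The squares of the linear forms $\zeta_2$, $\zeta_1-\zeta_2$, $\zeta_3$, $\zeta_1-\zeta_3$, $\zeta_4$ have means $x$, $1-x$, $y$, $1-y$, $h$, so we take these squares as the $B_F$. For $g=(1,0,0,\gamma)$ we have $g^\top A_vg=\E(1+\gamma\sqrt{h}\,W)^2=1$. The vector $a=L\cdot(1,1,0,1)$ completes a realization, and $\sqrt{G(p)}-a\cdot g=-L\gamma$.
\end{proof}

\section{Completion problems and polytopes}

Let $\Pi,r,L$ be as in Lemma~\ref{lempattern}. To each position $e$ in the support of $\Pi$ we attach a gadget $(S_e,p_e,G_e)$ with cone $C_e$ and $k_e=\psd(S_e)$. We use Example~\ref{exrigid} if the entry is an integer $c$, and Example~\ref{exfree} if it is $\ca$. We put $\kappa=\sum_ek_e$.

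\begin{defn}\label{defM}
Let $C$ be the product of the cones $C_e$. For a row $i$ of $\Pi$, let $p_i\in C$ be the sum of the $p_e$ over the positions $e$ in this row. For a column $j$, let $G_j\in C^*$ be the sum of the $G_e$ over the positions $e$ in this column. Let $M$ be the slack matrix of $C$ that consists of the block diagonal matrix with blocks $S_e$, bordered by the \textit{special rows} $p_i$ and the \textit{special columns} $G_j$. We split all special columns of $M$, and then we split all descendants of the special rows. We denote the resulting matrix by $\M$ and the total number of splittings by $N$.
\end{defn}

Note that $G_j(p_i)=G_e(p_e)$ if $e=(i,j)$ is in the support, and $G_j(p_i)=0$ otherwise. By Lemma~\ref{lemslack}, $\M$ is a slack matrix. Every row of $M$ has at most three nonzero entries in the special columns, so it has at most eight descendants after the first stage. At that point every column has at most $24$ nonzero entries in the rows still to be split, so it gets a bounded number of descendants. Therefore, $\M$ and $N$ can be computed in polynomial time.

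\begin{lem}\label{lemyes}
If $\Pi$ has a completion $R$ of rank at most $r$ with entries in $[-L,L]$, then $\psd(\M)\leqslant\kappa+r+N$.
\end{lem}

\begin{proof}
Write $R(i|j)=\xi_i\cdot\eta_j$ with $\xi_i,\eta_j\in\R^r$. For every $e=(i,j)$ in the support, choose a realization, with vectors $a_e,g_e$, that has the value $R(i|j)$. Place these realizations in the corresponding summands of $\R^r\oplus\bigoplus_e\R^{k_e}$. Let $a_i$ be the sum of $\xi_i$ and the $a_e$ with $e$ in row $i$, and let $g_j$ be the sum of $\eta_j$ and the $g_e$ with $e$ in column $j$. Then $a_i\cdot g_j=\pm\sqrt{G_j(p_i)}$ for all $i,j$. Assigning $a_ia_i^\top$ and $g_jg_j^\top$ to the special lines, we get a factorization of $M$ of size $\kappa+r$. Now we apply Lemma~\ref{lemsplit}(1), or its transpose, $N$ times.
\end{proof}

\begin{lem}\label{lemno}
If $\psd(\M)\leqslant\kappa+r+N$, then $\Pi$ has a weak completion of rank at most $r$.
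\end{lem}

\begin{proof}
\textit{Step 1.} We undo the splittings in reverse order by Lemma~\ref{lemsplit}(2). Let $b$ be the number of times that the first alternative is used. We get a factorization of $M$ of size at most $\kappa+r-b$ in which at most $b$ special lines have factors of rank above one. We delete these lines. The other special lines have factors $a_ia_i^\top$ and $g_jg_j^\top$, and $(a_i\cdot g_j)^2=G_j(p_i)$.

\textit{Step 2.} Let $U_e$ be the sum of the ranges of the factors of the rows of $S_e$, and let $W_e$ be the same for its columns. The zeros of $M$ show that $U_e\perp W_{e'}$ for $e\neq e'$, that $a_i\perp W_e$ unless $e$ is in row $i$, and that $g_j\perp U_e$ unless $e$ is in column $j$. Put $U_e^0=U_e\cap W_e^\perp$ and $W_e^0=W_e\cap U_e^\perp$. The dot product pairs $U_e/U_e^0$ perfectly with $W_e/W_e^0$. Choose $u_{es}\in U_e$ and $w_{es}\in W_e$, where $s=1,\ldots,\rho_e$, that represent dual bases of these quotients. Define maps to $\R^{\rho_e}$ by
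$$\varphi_e(x)=(x\cdot w_{es})_s,\qquad\psi_e(x)=(u_{es}\cdot x)_s.$$
For $u\in U_e$ we have $u-\sum_s(u\cdot w_{es})u_{es}\in U_e^0$, and a symmetric statement holds for $W_e$. Therefore,
\begin{equation}\label{eqpair}
x\cdot y=\varphi_e(x)\cdot\psi_e(y)\quad\mbox{if }x\in U_e,\ y\perp U_e^0,\mbox{ or if }x\perp W_e^0,\ y\in W_e.
\end{equation}
In particular, the matrices $\varphi_eA_v\varphi_e^\top$ and $\psi_eB_F\psi_e^\top$ factorize $S_e$, so $\rho_e\geqslant k_e$.

\textit{Step 3.} Call a remaining special column $j$ \textit{loose} if $u^j\cdot g_j\neq0$ for some vector $u^j$ in one of the spaces $U_e^0$. This $e$ lies in column $j$, so $u^j$ is orthogonal to all other $g_{j'}$ and to all $W_{e'}$. Define loose rows $i$ and vectors $w^i$ symmetrically, and let $b'$ be the number of loose lines.

Consider the matrix of dot products of the vectors $u_{es},u^j,a_i$ with the vectors $w_{es},w^i,g_j$. Its rank is at most $\kappa+r-b$. The row $u^j$ has a single nonzero entry, in the column $g_j$, and the column $w^i$ has a single nonzero entry, in the row $a_i$. Removing the lines through these entries lowers the rank by $b'$. The vectors $u_{es}$ and $w_{es}$ give an identity block in what is left. Its Schur complement is the matrix
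$$R(i|j)=a_i\cdot g_j-\sum_e\varphi_e(a_i)\cdot\psi_e(g_j),$$
indexed by the lines of $\Pi$ that are neither deleted nor loose. Thus
\begin{equation}\label{eqrank}
\rk R+b+b'+\sum_e(\rho_e-k_e)\leqslant r.
\end{equation}

\textit{Step 4.} Only $e=(i,j)$ can contribute to the sum defining $R(i|j)$, so $R$ vanishes outside the support of $\Pi$. Suppose that $e=(i,j)$ is a position of $R$ in the support and that $\rho_e=k_e$. As $i$ and $j$ are not loose, \eqref{eqpair} shows that $\varphi_e(a_i)$, $\psi_e(g_j)$, and the factorization from Step~2 form a realization of the gadget at $e$. So $R(i|j)$ is a value of this gadget. By Example~\ref{exrigid}, it is nonzero if $\Pi(i|j)$ is a nonzero integer.

We now replace the entries of $R$ at the positions with $\rho_e>k_e$ by $1$, and we restore the deleted and loose lines in any way consistent with $\Pi$. Each changed entry and each restored line adds at most one to the rank. By~\eqref{eqrank}, the result is a weak completion of rank at most $r$.
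\end{proof}

\section{A lower bound for PSD rank}

In this section and the next, $t\geqslant3$ is a fixed integer, $m=2t-1$, and the implied constants depend only on $t$. We use the function
$$f(x)=\frac{(x_1+\ldots+x_m)^2-1}{m^2}$$
on $\{-1,1\}^m$. Since $m$ is odd, we have $0\leqslant f\leqslant1$.

\begin{thr}[Grigoriev~\cite{Gri}, Laurent~\cite{Lau}]\label{thrGL}
As a function on $\{-1,1\}^m$, $f$ is not a sum of squares of polynomials of degree less than $t$.
\end{thr}

The next proof follows the plan of Lee, Raghavendra, and Steurer~\cite{LRS}: the row factors are replaced by the square of a matrix polynomial of low degree, which is then tested against Theorem~\ref{thrGL}. Two changes make the bound nearly exact. We discard the column factors of large trace, and we use only as many columns as the degree $t$ can account for. Bounded independence is also used for lower bounds on formulations in~\cite{BI}.

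\begin{thr}\label{thrlower}
Let $\T$ be a nonempty family of $m$-tuples of distinct elements of a finite set $\Omega$, such that two different tuples have fewer than $t$ common elements. Let $M$ be the matrix with entries $M(x|\sigma)=f(x_\sigma)$, where $x\in\{-1,1\}^\Omega$ and $\sigma\in\T$. Then
$$\psd(M)\geqslant\frac{c\,|\T|}{\log^t(2|\T|)},$$
where $c>0$ depends only on $t$.
\end{thr}

\begin{proof}
All expectations refer to uniform distributions. The sums of squares in Theorem~\ref{thrGL} form a closed convex cone. So there are $\eta\in(0,1/4]$ and $D:\{-1,1\}^m\to[-1,1]$ such that $\E[Df]=-4\eta$ and $\E[Dg^2]\geqslant0$ whenever $\deg g<t$.

\textit{Step 1.} Let $(A_x),(B_\sigma)$ be a factorization of the least size $k$. Then $\E_\sigma B_\sigma$ is invertible, and we may assume that it is the identity matrix $I$. It follows that $\tr A_x=\E_\sigma f(x_\sigma)\leqslant1$ and $\E_\sigma\tr B_\sigma=k$. Put $B'_\sigma=B_\sigma$ if $\tr B_\sigma\leqslant2k$, and $B'_\sigma=0$ otherwise. At least half of the factors are kept. The symmetric matrix
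$$F(x)=\E_\sigma\left[D(x_\sigma)B'_\sigma\right]$$
has its eigenvalues in $[-1,1]$, and its entries are polynomials of degree at most $m$ in $x$. Every kept $\sigma$ satisfies $\E_x[D(x_\sigma)\tr(A_xB_\sigma)]=-4\eta$, so $\E_x\tr(A_xF(x))\leqslant-2\eta$. Since $\tr A_x\leqslant1$, the matrix $F(x)$ has an eigenvalue at most $-\eta$ with probability at least $\eta$.

\textit{Step 2.} Let $\ell$ be the least positive integer with $\bigl((1+\eta)/(1+\eta/2)\bigr)^{2\ell}\geqslant8k/\eta^2$, so that $\ell=O(\log2k)$. Put $R(x)=(I-F(x))^\ell$ and $Z=\E_x\tr R(x)^2$. By Step~1, we have $Z\geqslant\eta(1+\eta)^{2\ell}$. Every $\lambda\in[-1,1]$ satisfies $(\lambda+\eta/2)(1-\lambda)^{2\ell}\leqslant2(1+\eta/2)^{2\ell}$. Summing over the eigenvalues of $F(x)$, we get
\begin{equation}\label{equp}
\E_x\tr(FR^2)\leqslant-\eta Z/2+2k(1+\eta/2)^{2\ell}\leqslant-\eta Z/4.
\end{equation}

\textit{Step 3.} Write $R(x)=\sum_\alpha R_\alpha\prod_{\omega\in\alpha}x_\omega$, where $\alpha\subset\Omega$ and $|\alpha|\leqslant m\ell$. With the Frobenius norm, we have $\sum_\alpha\|R_\alpha\|^2=Z$. For each $\sigma$, write $(B'_\sigma)^{1/2}R=u_\sigma+v_\sigma$, where $v_\sigma$ collects the terms with $|\alpha\cap\sigma|\geqslant t$. Parseval's identity and $\E_\sigma B'_\sigma\preceq I$ give
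$$\E_{\sigma,x}\|u_\sigma\|^2+\E_{\sigma,x}\|v_\sigma\|^2\leqslant Z.$$
Any $t$ elements of $\alpha$ lie in at most one tuple, so $|\alpha\cap\sigma|\geqslant t$ holds for at most $(m\ell)^t$ tuples $\sigma$. Since $B'_\sigma\preceq2kI$, we get
$$\E_{\sigma,x}\|v_\sigma\|^2\leqslant\theta Z,\qquad\mbox{where }\theta=2k(m\ell)^t/|\T|.$$

\textit{Step 4.} If the variables outside $\sigma$ are fixed, then the entries of $u_\sigma$ have degree less than $t$. Hence $\E_x[D(x_\sigma)\|u_\sigma\|^2]\geqslant0$, and the Cauchy--Schwarz inequality gives
$$\E_x\tr(FR^2)=\E_{\sigma,x}\left[D(x_\sigma)\|u_\sigma+v_\sigma\|^2\right]\geqslant-\E_{\sigma,x}\left[2\|u_\sigma\|\|v_\sigma\|+\|v_\sigma\|^2\right]\geqslant-3\sqrt\theta\,Z.$$
Comparing with~\eqref{equp}, we get $\theta\geqslant(\eta/12)^2$, that is, $|\T|=O(k\log^t2k)$. The result follows because $k\leqslant|\T|$.
\end{proof}

\section{Independent sets and polytopes}

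Let $q>m$ be a prime, and let $H$ be a graph on the vertex set $\F_q=\{0,\ldots,q-1\}$. We denote its independence number by $\alpha(H)$. For $u\in\F_q^t$ and $j=1,\ldots,m$, we put
$$\lambda_j(u)=u_1+ju_2+\ldots+j^{t-1}u_t\in\F_q.$$
If $u\neq u'$, then $\lambda_j(u)=\lambda_j(u')$ holds for fewer than $t$ indexes $j$.

\begin{defn}\label{defP}
We take real variables $z_a$ and $y_{jl}(a,b)$, where $a,b\in\F_q$ and $1\leqslant j<l\leqslant m$. We put $K=4m^2(q+1)$. The polytope $P(H)$ is defined by the \textit{basic inequalities}
$$-1\leqslant y_{jl}(a,b)\leqslant1,\qquad0\leqslant z_a\leqslant1,\qquad z_a+z_b\geqslant1\mbox{ for every edge $ab$ of $H$},$$
and by the inequalities
$$\Phi(u):=\sum_{j<l}y_{jl}\bigl(\lambda_j(u),\lambda_l(u)\bigr)+K\sum_{i=1}^tz_{u_i}\geqslant0\qquad\mbox{for all }u\in\F_q^t.$$
\end{defn}

The point with $y=0$ and all $z_a=2/3$ satisfies every inequality strictly. So $P(H)$ has dimension $d=q+\binom m2q^2$, and it is given by $n=q^t+O(q^2)$ inequalities.

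\begin{lem}\label{lemhard}
We have $\sxc(P(H))\geqslant c\,\alpha(H)^t/\log^t(2q^t)$.
\end{lem}

\begin{proof}
Let $I$ be a largest independent set, and let $\Omega=\{1,\ldots,m\}\times\F_q$. The tuples $\sigma(u)=\bigl((j,\lambda_j(u))\bigr)_{j=1}^m$ with $u\in I^t$ satisfy the assumption of Theorem~\ref{thrlower}. Given $x\in\{-1,1\}^\Omega$, we put $z_a=0$ for $a\in I$, $z_a=1$ for $a\notin I$, and
\begin{equation}\label{eqy}
y_{jl}(a,b)=\frac{2}{m^2}\left(x_{(j,a)}x_{(l,b)}+\frac1m\right).
\end{equation}
The first sum in $\Phi(u)$ is then $f(x_{\sigma(u)})\geqslant0$, so this point lies in $P(H)$. For $u\in I^t$, the second sum vanishes. Thus the matrix of Theorem~\ref{thrlower} is a submatrix of a slack matrix of $P(H)$.
\end{proof}

For the converse, we use the fact that only an independent set of the variables $z_a$ can be small, and we separate its elements by their residues, as in~\cite{FKS}. The telescoping sum in Step~4 is in the spirit of Hrube\v{s}'s passage from circuits to nonnegative factorizations~\cite{Hru}.

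\begin{lem}\label{lemeasy}
If there are more than $\alpha(H)^2\log_2q$ primes not exceeding $Q$, then $\xc(P(H))=O(q^2Q^{t+1})$.
\end{lem}

\begin{proof}
\textit{Step 1.} For a prime $\pi\leqslant Q$, a \textit{$\pi$-cell} is a class of vectors in $\{0,\ldots,q-1\}^t$ with prescribed residues modulo $\pi$. Let $\Lambda$ be the list of linear forms on $\F_q^t$ that consists of the coordinates and the partial sums
$$\lambda_{ji}(u)=u_1+ju_2+\ldots+j^{i-1}u_i,\qquad1\leqslant j\leqslant m,\quad0\leqslant i\leqslant t.$$
Call a function on a cell \textit{simple} if it is nonnegative and depends only on the values of two forms from $\Lambda$. Every simple function is a nonnegative combination of indicators of the sets obtained from the cell by prescribing the values of two such forms. Over all primes and cells, there are $O(q^2Q^{t+1})$ of these sets.

We will show that, for every point $(y,z)\in P(H)$, there is a prime $\pi\leqslant Q$ such that $\Phi$ is a sum of simple functions on each $\pi$-cell. Then every row of the slack matrix is a nonnegative combination of the above indicators and of $O(q^2)$ unit vectors for the basic inequalities. The lemma will follow by Theorem~\ref{thrknown}.

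\textit{Step 2.} Put $\gamma=1/(2q+2)$, so that $K\gamma=2m^2$. Some interval $[\theta,\theta+\gamma)\subset[0,1/2)$ contains none of the $q$ numbers $z_a$. The set $T=\{a:z_a<\theta\}$ is independent in $H$, and
\begin{equation}\label{eqgap}
z_a\geqslant\gamma\quad\mbox{and}\quad z_a\geqslant z_b+\gamma\qquad\mbox{whenever }a\notin T,\ b\in T.
\end{equation}
The product of the pairwise differences of the elements of $T$ has at most $\alpha(H)^2\log_2q$ prime divisors. So the elements of $T$ are distinct modulo some prime $\pi\leqslant Q$. We fix a $\pi$-cell.

\textit{Step 3.} Suppose that the cell does not meet $T^t$. Then there is an index $i$ such that $u_i\notin T$ throughout the cell. By~\eqref{eqgap}, all summands in
$$\Phi(u)=\sum_{j<l}\Bigl(y_{jl}\bigl(\lambda_j(u),\lambda_l(u)\bigr)+1\Bigr)+\left(Kz_{u_i}-\binom m2\right)+\sum_{i'\neq i}Kz_{u_{i'}}$$
are simple.

\textit{Step 4.} Suppose that the cell contains $w\in T^t$. We write $[\,\cdot\,]$ for the indicator of a condition, and we put $\delta_i=[u_i\neq w_i]$, $e_j=[\lambda_j(u)\neq\lambda_j(w)]$, and
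$$\Delta_{jl}=y_{jl}\bigl(\lambda_j(u),\lambda_l(u)\bigr)-y_{jl}\bigl(\lambda_j(w),\lambda_l(w)\bigr).$$
We have the identity
\begin{align*}
\Phi(u)=\Phi(w)&+\sum_{j<l}\left(\Delta_{jl}+2e_j+2e_l\right)+\sum_i\bigl(K(z_{u_i}-z_{w_i})-2m(m-1)\delta_i\bigr)\\
&+2(m-1)\sum_j\left(\delta_1+\ldots+\delta_t-e_j\right).
\end{align*}
The constant $\Phi(w)$ is nonnegative. The terms of the first sum are simple, because $|\Delta_{jl}|\leqslant2$, and $\Delta_{jl}=0$ if $e_j=e_l=0$. The terms of the second sum are simple by~\eqref{eqgap}, because $u_i\neq w_i$ implies $u_i\notin T$ on our cell. Finally,
$$\delta_1+\ldots+\delta_t-e_j=\sum_{i=1}^t\Bigl(\delta_i+[\lambda_{j,i-1}(u)\neq\lambda_{j,i-1}(w)]-[\lambda_{ji}(u)\neq\lambda_{ji}(w)]\Bigr).$$
The $i$th summand here depends only on $u_i$ and $\lambda_{j,i-1}(u)$. It is nonnegative, since its last term vanishes whenever the first two do. So it is simple as well.
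\end{proof}

\section{The main results}

\begin{proof}[Proof of Theorem~\ref{thrA}]
We saw in Section~2 that the problem lies in $\exists\R$. Given a polynomial as in Theorem~\ref{thrbox}, we compute $\Pi,r,L$ by Lemma~\ref{lempattern}, the matrix $\M$ of Definition~\ref{defM}, and a polytope $P$ with slack matrix $\M$. All this takes polynomial time. By Theorem~\ref{thrknown} and Lemmas~\ref{lempattern}, \ref{lemyes}, and~\ref{lemno}, the polynomial has a real zero if and only if $\sxc(P)\leqslant\kappa+r+N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrB}]
Fix an integer $t\geqslant5/\eps$, and put $\delta=\eps/(4t+4)$. By the theorem of H{\aa}stad~\cite{Has}, as derandomized by Zuckerman~\cite{Zuc}, it is NP-hard to distinguish graphs $H$ on $q$ vertices with $\alpha(H)\leqslant q^\delta$ from those with $\alpha(H)\geqslant q^{1-\delta}$. This holds for every fixed $\delta>0$. Applying it with $\delta/2$ and adding at most $q$ vertices adjacent to all others, we may assume that $q$ is a large prime. The inequalities of $P(H)$ can be written in polynomial time, and we have $q^t\leqslant n\leqslant2q^t$ and $q^2\leqslant d=O(q^2)$.

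If $\alpha(H)\leqslant q^\delta$, then Lemma~\ref{lemeasy} applies with $Q=q^{3\delta}$, by Chebyshev's estimate for the number of primes. For large $q$, we get
$$\xc(P(H))=O\bigl(q^{2+3\eps/4}\bigr)\leqslant d^{1+\eps}\leqslant q^5\leqslant n^\eps.$$
If $\alpha(H)\geqslant q^{1-\delta}$, then Lemma~\ref{lemhard} gives, for large $q$,
$$\sxc(P(H))\geqslant c\,q^{t(1-\delta)}/\log^t(2q^t)\geqslant n^{1-\eps}.$$

For the last claim, we pass to the polar of $P(H)$ with respect to the interior point given after Definition~\ref{defP}. It is the convex hull of $n$ explicit rational points, and its slack matrix is the transpose of that of $P(H)$, up to positive scalings of lines.
\end{proof}

Theorem~\ref{thrlower} also gives a semidefinite counterpart of the examples in~\cite{KSZ}. For $u\in\F_q^t$, take the $0/1$ vector of coefficients of the variables $y_{jl}(a,b)$ in $\Phi(u)$. The convex hull of these vectors has $n=q^t$ vertices and dimension $O(n^{2/t})$. The functionals~\eqref{eqy} are nonnegative on it, so its semidefinite extension complexity is at least $cn/\log^t(2n)$.

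We note finally that the two main results concern different inputs. Theorem~\ref{thrA} holds for every standard description of a polytope. The polytopes $P(H)$ have exponentially many vertices, so Theorem~\ref{thrB} does not determine how well $\sxc$ can be approximated when the vertices and the facets are both listed.

\end{document}
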